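# Degenerate $U$- and $V$-statistics under $\tau$-dependence: A short proof by interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Leucht's limit theorem for degenerate $U$- and $V$-statistics of $\tau$-dependent random vectors, and of the accompanying bootstrap theorem, under the original assumptions. One interpolation inequality controls all approximation errors. It shows that approximating kernels need not be uniformly smooth, so piecewise linear interpolation on a grid is enough for both results. The same inequality yields the wavelet series for the limit.

## 1. Introduction

Many quadratic test statistics are degenerate $U$- or $V$-statistics under the null hypothesis. For $\tau$-dependent observations in $\mathbb R^d$, Leucht [10] found their limit distributions and proved the consistency of model-based bootstrap methods. The kernel only has to satisfy moment and smoothness conditions. It may be indefinite, and nothing is assumed about its spectrum.

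The proof in [10] truncates the kernel, projects it onto a wavelet space and truncates the resulting series. Each step has its own moment calculation. A central ingredient is that the projections inherit the smoothness of the kernel uniformly over all scales. The argument is carried out for Lipschitz kernels, modified for locally Lipschitz kernels, and adapted again for the bootstrap.

We show that uniform smoothness is not needed. Roughly speaking, the statistic with kernel $g$ has second moment at most

$$C\,(\text{Lipschitz constant of }g)^{\delta}\,(\text{size of }g)^{2-\delta},\qquad 0<\delta<1 .$$

An approximation error at mesh $\varepsilon$ has size $O(\varepsilon)$, and its Lipschitz constant is trivially $O(1/\varepsilon)$. It therefore contributes $O(\varepsilon^{2-2\delta})$, which tends to zero. This removes the approximation theory of [10], namely Lemmas 5.2 and 5.3 there and the extension of the former in the proof of Lemma 2.3. Since the bound is non-asymptotic, it covers both classes of kernels and the bootstrap at once. Convergence in distribution and bootstrap consistency are obtained without wavelets, which enter only to recover the formula for the limit stated in [10].

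Apart from textbook facts, the only result we quote is the coupling property of the $\tau$-coefficient. In particular, we prove the central limit theorem that we use.

Section 2 reviews earlier work and states the limit theorem with the three lemmas behind it. Section 3 treats the bootstrap. The proofs are in Section 4.

## 2. Limit distributions of $U$- and $V$-statistics

### 2.1. Survey of earlier work

The classical method approximates the kernel by one of finite rank and applies a multivariate central limit theorem. We follow this outline too. Eagleson [8] and Borisov and Volodko [2] implement it for mixing sequences by orthogonal expansions, with summability conditions on the coefficients. Leucht and Neumann [11, 12] use Mercer's theorem, which requires a nonnegative definite kernel. Denker and Gordin [7] work in projective tensor products, which imposes a trace class condition. The continuous mapping approach of Beutner and Zähle [1] concerns real observations and kernels of locally bounded variation. None of these covers general Lipschitz kernels on $\mathbb R^d\times\mathbb R^d$, and we know of no earlier proof in the generality of [10] other than the original one.

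Several of our ingredients are borrowed. Classifying four time indices by their outer gaps goes back to Yoshihara [15]; see also Dehling and Wendler [6]. Its combination with $\tau$-coupling and Hölder's inequality is due to Leucht [10], as is the estimate (2.5) below. Continuity conditions in the mean, similar to our seminorm $[g]$, appear in [3, 6]. Balancing approximation error against smoothness is the familiar Jackson–Bernstein device. Our central limit theorem is essentially a special case of those in [13, 14], and its proof is a Lindeberg-type telescoping argument in the same spirit. Our contribution is to put the moment bound in the homogeneous form (2.6) and to use the gap between its two exponents in place of smoothness estimates.

### 2.2. Main results

Throughout, $|\cdot|$ is the $\ell_1$-norm, $z=(x,y)\in\mathbb R^{2d}$, and $(u\otimes v)(z)=u(x)v(y)$. Let $(X_i)_{i\ge1}$ be an $\mathbb R^d$-valued sequence with common marginal law $P$. The letters $X,X'$ denote independent variables with law $P$, independent of everything else. We study

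$$nU_n=\frac1n\sum_{1\le i\ne j\le n}h(X_i,X_j),\qquad nV_n=\frac1n\sum_{i,j=1}^nh(X_i,X_j).$$

Following Dedecker and Prieur [5], put

$$\tau(\mathcal M,Y)=\mathbb E\sup_{\operatorname{Lip}(F)\le1}\Big|\int F\,dP_{Y|\mathcal M}-\int F\,dP_Y\Big|.$$

Let $\tau_r$ be the supremum of $\tau(\mathcal M,Y)$ over $\mathcal M=\sigma(X_1,\dots,X_s)$ and $Y=(X_{t_1},X_{t_2},X_{t_3})$ with $s+r\le t_1\le t_2\le t_3$. The coupling property [4, 5] states that for such $\mathcal M$ and integrable $Y$ there is, on an enlarged probability space, a vector $\widetilde Y$ with

$$\widetilde Y\overset d=Y,\qquad \widetilde Y\text{ independent of }\mathcal M,\qquad \mathbb E|Y-\widetilde Y|\le\tau_r. \tag{2.1}$$

Hence, for bounded $\mathcal M$-measurable $W$, real or complex,

$$|\mathbb E\,WF(Y)-\mathbb EW\,\mathbb EF(Y)|\le\|W\|_\infty\operatorname{Lip}(F)\,\tau_r. \tag{2.2}$$

The assumptions are those of [10].

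**(A1)** The sequence $(X_i)$ is strictly stationary, $\mathbb E|X_1|<\infty$, and $\sum_r r\tau_r^\delta<\infty$ for some $\delta\in(0,1)$.

Put $\eta=1/(1-\delta)$ and $p=(2-\delta)\eta=\eta+1$.

**(A2)** The kernel $h$ is measurable and symmetric, and $\mathbb Eh(X,y)=0$ for all $y$. For some $\nu>p$, both $\sup_{k\ge1}\mathbb E|h(X_1,X_{1+k})|^\nu$ and $\mathbb E|h(X,X')|^\nu$ are finite.

In addition, one of the following two conditions is required.

**(A3)** The kernel $h$ is Lipschitz.

**(A4)** We have $\sum_r r\tau_r^{\delta^2}<\infty$. There are a continuous function $f$ and an $A>0$ such that

$$|h(x,y)-h(x',y')|\le f(x,x',y,y')\,(|x-x'|+|y-y'|), \tag{2.3}$$

$$\sup\ \mathbb E\Big[\max_{a,b\in[-A,A]^d}f(Y_1,Y_2+a,Y_3,Y_4+b)^\eta\,|Y_5|\Big]<\infty. \tag{2.4}$$

The supremum is over all joint laws of $Y_1,\dots,Y_5$ with marginals $P$.

For a kernel $g$, not necessarily symmetric or degenerate, set

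$$\bar g(x,y)=g(x,y)-\mathbb Eg(x,X')-\mathbb Eg(X,y)+\mathbb Eg(X,X'),\qquad T_n(g)=\frac1n\sum_{1\le i\ne j\le n}\bar g(X_i,X_j).$$

Then $T_n$ is linear and $T_n(h)=nU_n$. Let $\kappa=1$ under (A3) and $\kappa=\delta$ under (A4). We measure kernels by two seminorms.

* Call a pair of random vectors *admissible* if it is distributed as $(X,X')$ or as $(X_i,X_j)$ with $1\le i\ne j\le n$. Let $\|g\|_q$ be the largest $L^q$-norm of $g$ at an admissible pair.
* Let $[g]$ be the least constant such that, for all $Y_1,\dots,Y_4$ with marginals $P$,
$$\mathbb E|g(Y_1,Y_2)-g(Y_3,Y_4)|\le[g]\,(\mathbb E\Delta)^\kappa,\qquad \Delta=|Y_1-Y_3|+|Y_2-Y_4|.$$

Since $\Delta\le\sum_i|Y_i|$, we have $[g]\le(4\mathbb E|X_1|)^{1-\kappa}\operatorname{Lip}(g)$. Under (A4), Hölder's inequality gives

$$\mathbb E\big[f(Y_1,Y_3,Y_2,Y_4)\Delta\big]\le\Big(\sum_{i=1}^4\mathbb E\big[f(Y_1,Y_3,Y_2,Y_4)^\eta|Y_i|\big]\Big)^{1-\delta}(\mathbb E\Delta)^\delta, \tag{2.5}$$

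so $[h]<\infty$. Moreover, $f$ is bounded on bounded sets. In both cases, therefore, the following holds with constants $M,\Lambda_m\ge1$ that do not depend on $n$.

**(B)** The quantities $\sum_r r\tau_r^{\kappa\delta}$, $\mathbb E|X_1|$, $\|h\|_\nu$ and $[h]$ are at most $M$. For each $m\in\mathbb N$, the kernel $h$ is $\Lambda_m$-Lipschitz on $\{|z|\le m\}$.

**Lemma 2.1 (Interpolation inequality).** *Let $(X_i)$ be stationary and integrable, with $\sum_r r\tau_r^{\kappa\delta}\le M$. There is a constant $C=C(M)$ such that, for all $n$ and all kernels $g$ with $\|g\|_p+[g]<\infty$,*

$$\mathbb E\,T_n(g)^2\le C\big(\|g\|_p^2+[g]^\delta\|g\|_p^{2-\delta}\big). \tag{2.6}$$

Call a kernel *elementary* if it is a finite linear combination of products $u\otimes v$ of bounded Lipschitz functions. To approximate $h$ by such kernels, we clip it by the tent $w_m(z)=(m-|z|)_+$ and interpolate on a grid:

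$$h^m=\max\{-w_m,\min\{h,w_m\}\},\qquad h^{m,\varepsilon}=\sum_{a,b\in\varepsilon\mathbb Z^d}h^m(a,b)\,\lambda_a\otimes\lambda_b .$$

Here $\lambda_a(x)=\prod_{i=1}^d(1-|x_i-a_i|/\varepsilon)_+$. Only the finitely many terms with $|a|+|b|<m$ contribute.

**Lemma 2.2.** *Under* (B), *for $m\in\mathbb N$ and $0<\varepsilon\le1$,*

$$\|T_n(h-h^{m,\varepsilon})\|_{L^2}\le Cm^{-\beta}+C_m\varepsilon^{1-\delta},\qquad \beta=(1-\delta/2)(1/p-1/\nu)>0.$$

*Here $C$ depends only on $M,\delta,\kappa,\nu$, and $C_m$ depends in addition on $d,m,\Lambda_m$.*

Let $G$ be the centered Gaussian process, indexed by the bounded Lipschitz functions on $\mathbb R^d$, with covariance

$$\mathbb E\,G(u)G(v)=\lim_{n\to\infty}\frac1n\sum_{i,j=1}^n\operatorname{cov}(u(X_i),v(X_j)).$$

The limit exists by (2.2). Put

$$Q(u,v)=G(u)G(v)-\operatorname{cov}(u(X_1),v(X_1)).$$

The next lemma is stated for arrays so that it also applies to the bootstrap. The index $n$ may run through any infinite subset of $\mathbb N$.

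**Lemma 2.3.** *Assume* (A1). *For each $n$, let $(X_{n,i})_{i\ge1}$ be stationary and integrable, with dependence coefficients at most $\bar\tau_r$, where $\sum_r\bar\tau_r<\infty$. Suppose that $(X_{n,i},X_{n,j})\overset d\to(X_i,X_j)$ for all $i,j$. Let $T_n$ be formed from the $n$th row and its marginal law.*

*(i) We have $T_n(u\otimes v)\overset d\to Q(u,v)$, jointly for any finite family of pairs of bounded Lipschitz functions.*

*(ii) If continuous functions $q_n$ converge locally uniformly to $q$, and $\mathbb E|q_n(X_{n,1})|\to\mathbb E|q(X_1)|<\infty$, then $n^{-1}\sum_{i\le n}q_n(X_{n,i})\to\mathbb Eq(X_1)$ in probability.*

These lemmas already imply that $nU_n$ converges in distribution. To write the limit as in [10], let $\phi^{(0)}=\phi$ and $\phi^{(1)}=\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis. Both are taken real, Lipschitz and compactly supported, with $\int\phi=1$. Set

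$$\Psi^{(e)}_{j,k}(x)=2^{jd/2}\prod_{i=1}^d\phi^{(e_i)}(2^jx_i-k_i),\qquad e\in\{0,1\}^d,\ k\in\mathbb Z^d.$$

Let $\mathcal W_{J,L}$ consist of the pairs $(\Psi^{(e_1)}_{j,k_1},\Psi^{(e_2)}_{j,k_2})$ with $0\le j<J$ and $k_1,k_2\in\{-L,\dots,L\}^d$, where $e_1=e_2=0$ is allowed only for $j=0$. Finally, let $c_h=\max_{[-c,c]^{2d}}|h|$, let $\tilde h_c=\max\{-c_h,\min\{h,c_h\}\}$, and let $h_c=\overline{\tilde h_c}$ be its degenerate version. We write $\langle\cdot,\cdot\rangle$ for the Lebesgue integral of a product.

**Theorem 2.1** ([10], Theorems 2.1 and 2.2). *Assume* (A1), (A2), *and either* (A3) *or* (A4). *Then the iterated limit*

$$Z=\lim_{c\to\infty}\lim_{J\to\infty}\lim_{L\to\infty}\sum_{(u,v)\in\mathcal W_{J,L}}\langle h_c,u\otimes v\rangle\,Q(u,v) \tag{2.7}$$

*exists in $L^2$, and $nU_n\overset d\to Z$. If also $\mathbb E|h(X_1,X_1)|<\infty$, then $nV_n\overset d\to Z+\mathbb Eh(X_1,X_1)$.*

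The normal variables in [10] are the $G(\Psi^{(e)}_{j,k})$. The coefficients $\alpha^{(c)},\beta^{(c,e)}$ there are the inner products in (2.7), and the constants $A_{k_1,k_2},B^{(c,e)}_{j;k_1,k_2}$ are the covariances in $Q$.

## 3. Consistency of the bootstrap

Now let $h(\cdot,\cdot,\vartheta)$ be a family of symmetric kernels with a Euclidean parameter $\vartheta$, and let $\hat\theta_n$ be an estimator of $\theta$. Write $h=h(\cdot,\cdot,\theta)$ and $\hat h_n=h(\cdot,\cdot,\hat\theta_n)$. The statistics $U_n^*,V_n^*$ are formed from $\hat h_n$ and a bootstrap sequence $(X_i^*)$. The symbols $\mathbb P^*,\mathbb E^*$ refer to conditioning on $X_1,\dots,X_n$.

The assumptions are again those of [10]. All constants, and the sequence $(\bar\tau_r)$, are non-random.

**(A1\*)** With probability tending to one, $(X_i^*)$ is stationary under $\mathbb P^*$, satisfies $\mathbb E^*|X_1^*|\le C_1$, and has dependence coefficients at most $\bar\tau_r$ for all $r$, where $\sum_r r\bar\tau_r^\delta<\infty$. For all $i,j$, the conditional law of $(X_i^*,X_j^*)$ converges weakly, in probability, to the law of $(X_i,X_j)$.

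**(A2\*)** We have $\hat\theta_n\to\theta$ in probability and $\mathbb E^*\hat h_n(X_1^*,y)=0$ for all $y$. For some $\nu>p$, the bound $\|\hat h_n\|_\nu\le C_2$ holds with probability tending to one, the norm being computed for $(X_i^*)$ under $\mathbb P^*$.

**(A3\*)** The kernel is continuous in $\vartheta$ on a neighbourhood $\Theta_0$ of $\theta$. The kernel $\hat h_n$ satisfies (2.3) with $f(\cdot,\hat\theta_n)$, where $f$ is continuous on $\mathbb R^{4d}\times\Theta_0$. With probability tending to one, the supremum (2.4), computed for $f(\cdot,\hat\theta_n)$ and the conditional law of $X_1^*$, is at most $C_3$. Finally, $\sum_r r\bar\tau_r^{\delta^2}<\infty$.

The exponents $\delta,\nu$ need not be the same as for the original sequence. To pass from weak convergence to uniform convergence of distribution functions, we use a standard property of Gaussian quadratic forms (cf. [9], Chapter 6).

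**Lemma 3.1.** *The limit in Theorem 2.1 has the form $Z=\mathbb EZ+\sum_k\mu_k(\zeta_k^2-1)$, with independent standard normal $\zeta_k$ and $\sum_k\mu_k^2<\infty$. Its distribution function is continuous if $\operatorname{var}(Z)>0$.*

**Theorem 3.1** ([10], Theorem 3.1). *Assume* (A1), (A2), *either* (A3) *or* (A4), *and* (A1\*)–(A3\*).

*(i) We have $nU_n^*\overset d\to Z$ in probability. If $\operatorname{var}(Z)>0$, then*

$$\sup_t|\mathbb P^*(nU_n^*\le t)-\mathbb P(nU_n\le t)|\to0\quad\text{in probability}. \tag{3.1}$$

*(ii) Suppose also that $\mathbb E^*|\hat h_n(X_1^*,X_1^*)|\to\mathbb E|h(X_1,X_1)|<\infty$ in probability. Then $nV_n^*\overset d\to Z+\mathbb Eh(X_1,X_1)$ in probability. If $\operatorname{var}(Z)>0$, then* (3.1) *also holds for $V_n^*$ and $V_n$.*

## 4. Proofs

### 4.1. Proofs of the main theorems

**Proof of Theorem 2.1.** *Convergence.* Put $N(g)=\sup_n\|T_n(g)\|_{L^2}$. For an elementary kernel $g=\sum_ia_iu_i\otimes v_i$, let $Z(g)=\sum_ia_iQ(u_i,v_i)$. Lemma 2.3(i) with $X_{n,i}=X_i$ and Fatou's lemma give

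$$T_n(g)\overset d\to Z(g),\qquad \|Z(g)\|_{L^2}\le N(g). \tag{4.1}$$

By the inequality, $Z(\cdot)$ is a well-defined linear map into $L^2$. It extends by continuity to the $N$-closure $\mathcal D$ of the elementary kernels, and the inequality persists. So does the convergence: for $g\in\mathcal D$, elementary $g'$ and bounded 1-Lipschitz $F$,

$$\limsup_n|\mathbb EF(T_n(g))-\mathbb EF(Z(g))|\le2N(g-g').$$

Letting $\varepsilon\to0$ and then $m\to\infty$ in Lemma 2.2 shows that $h\in\mathcal D$. Hence $nU_n\overset d\to Z(h)$. Since $nV_n-nU_n=n^{-1}\sum_ih(X_i,X_i)$, Lemma 2.3(ii) gives the corresponding assertion for $V_n$.

*The formula for the limit.* The finite sum in (2.7) is $Z(g_{J,L})$, where

$$g_{J,L}=\sum_{(u,v)\in\mathcal W_{J,L}}\langle h_c,u\otimes v\rangle\,u\otimes v.$$

Let $g_J$ be the locally finite sum with $L=\infty$. By (4.1), it suffices to show that $h_c\to h$, $g_{J,L}\to g_J$ and $g_J\to h_c$ in the seminorm $N$. Each is an application of Lemma 2.1.

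(a) We have $T_n(h_c)=T_n(\tilde h_c)$, $[h-\tilde h_c]\le2M$ and $|h-\tilde h_c|\le|h|\mathbf 1_{\{|z|>c\}}$. By the inequalities of Hölder and Markov, $\|h-\tilde h_c\|_p\le M(2M/c)^{1/p-1/\nu}$. Thus $N(h-h_c)\to0$.

(b) Fix $c$ and $J$. The coefficients of $g_J$ are bounded, and the supports of its terms have bounded overlap. So $g_J-g_{J,L}$ is bounded and Lipschitz, uniformly in $L$. It vanishes on a ball about the origin whose radius tends to infinity with $L$. Thus $N(g_J-g_{J,L})\to0$. The same argument applies to each level $j$ separately, with any order of summation over $k_1,k_2$.

(c) Fix $c$, and allow constants to depend on it. With $\Phi=\phi^{\otimes2d}$, the multiresolution identity reads

$$g_J(z)=\sum_{k\in\mathbb Z^{2d}}\Phi(2^Jz-k)\int\Phi(w-k)\,h_c(2^{-J}w)\,dw. \tag{4.2}$$

It holds for the bounded function $h_c$ because, locally, both sides involve only the values of $h_c$ on a bounded set. The integrals are bounded, so $\operatorname{Lip}(g_J)\le C2^J$. Since $[h_c]\le3M$, this gives the crude bound $[g_J-h_c]\le C2^J$.

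The periodic function $\sum_k\phi(\cdot-k)$ has mean 1 and, by orthonormality, mean square 1. It therefore equals 1. Hence (4.2) reproduces constants, and for a radius $\rho=C2^{-J}$,

$$|g_J-h_c|(z)\le C\sup_{|a|\le\rho}|h_c(z+a)-h_c(z)|\le C\big(\omega(x,y)+\mathbb E\omega(x,X')+\mathbb E\omega(X,y)\big),$$

where $\omega(z)=\sup_{|a|\le\rho}|\tilde h_c(z+a)-\tilde h_c(z)|$.

For large $J$ we have $\omega\le\min\{2c_h,\rho\ell\}$. Here $\ell=\operatorname{Lip}(h)$ under (A3), and $\ell(x,y)=\max_{a,b\in[-A,A]^d}f(x,x+a,y,y+b)$ under (A4). In the latter case, (2.4) with $Y_2=Y_1$, $Y_4=Y_3$ and $Y_5$ independent of both shows that $\|\ell\|_\eta$ is bounded in $n$. (If $\mathbb E|X_1|=0$, this is trivial.) As $p=\eta+1$, we have $\omega^p\le2c_h\rho^\eta\ell^\eta$. As also $p=(2-\delta)\eta$, it follows that

$$\|g_J-h_c\|_p^{2-\delta}\le C\|\omega\|_p^{2-\delta}\le C2^{-J}.$$

Lemma 2.1 now gives $N(g_J-h_c)^2\le C2^{\delta J}2^{-J}\to0$. Hence (2.7) holds with $Z=Z(h)$. ∎

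**Proof of Theorem 3.1.** Every subsequence has a further subsequence along which, almost surely, the countably many convergences in the assumptions hold and the events of probability tending to one eventually occur. Fix such a subsequence and such a realization of the data. It suffices to prove the assertions for the resulting conditional laws.

The bootstrap sequences now form an array as in Lemma 2.3. By (2.5) and the continuity of $f$, its rows and the kernels $\hat h_n$ satisfy (B) for large $n$, with $\kappa=\delta$ and constants independent of $n$. Moreover, $\hat h_n\to h$ pointwise. The convergence is locally uniform because the $\Lambda_m$ do not depend on $n$.

Write $T_n^*$ for $T_n$ formed from the bootstrap sequence, so that $nU_n^*=T_n^*(\hat h_n)$. For fixed $m$ and $\varepsilon$, Lemma 2.3(i) gives

$$T_n^*(\hat h_n^{m,\varepsilon})=\sum_{a,b}\hat h_n^m(a,b)\,T_n^*(\lambda_a\otimes\lambda_b)\overset d\to Z(h^{m,\varepsilon}).$$

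Therefore, for bounded 1-Lipschitz $F$,

$$\limsup_n|\mathbb E^*F(nU_n^*)-\mathbb EF(Z)|\le\limsup_n\|T_n^*(\hat h_n-\hat h_n^{m,\varepsilon})\|_{L^2(\mathbb P^*)}+N(h-h^{m,\varepsilon}).$$

By Lemma 2.2, both terms vanish as $\varepsilon\to0$ and then $m\to\infty$. For $V_n^*$, apply in addition Lemma 2.3(ii) with $q_n(x)=\hat h_n(x,x)$. The uniform statements follow from Theorem 2.1, Lemma 3.1 and Pólya's theorem. ∎

### 4.2. Proofs of auxiliary results

**Proof of Lemma 2.1.** Jensen's inequality gives $\|\bar g\|_p\le4\|g\|_p$ and $[\bar g]\le3[g]$, so we may assume that $g=\bar g$. Then $n^2\mathbb ET_n(g)^2$ is the sum of the terms $\mathbb EW_1W_2$, where

$$W_1=g(X_i,X_j),\qquad W_2=g(X_k,X_l),\qquad i\ne j,\ k\ne l.$$

Order the four indices as $s_1\le s_2\le s_3\le s_4$ and put $r=\max\{s_2-s_1,s_4-s_3\}$. An ordered quadruple is determined by $s_1$, $s_3$ and these two gaps. So at most $24(2r+1)n^2$ terms have a given value of $r$. Those with $r=0$ are bounded by $\|g\|_p^2$.

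If $r\ge1$, cut the time axis at an outer gap of length $r$. By (2.1), replace the one or three variables after the cut with a copy independent of those before it. Let $W_1',W_2'$ be the resulting values of $g$. One of the four arguments is now independent of the other three, so $\mathbb EW_1'W_2'=0$ by degeneracy. Hence

$$\mathbb EW_1W_2=\mathbb E(W_1-W_1')W_2+\mathbb E(W_2-W_2')W_1'.$$

Each of $W_1,W_2,W_1',W_2'$ is the value of $g$ at an admissible pair. Both terms on the right therefore have the form $\mathbb EDW$ with

$$\|D\|_{L^1}\le[g]\tau_r^\kappa,\qquad\|D\|_{L^p}\le2\|g\|_p,\qquad\|W\|_{L^p}\le\|g\|_p.$$

Since $\delta+(1-\delta)/p+1/p=1$, Hölder's inequality gives

$$\mathbb E|DW|\le\|D\|_{L^1}^\delta\|D\|_{L^p}^{1-\delta}\|W\|_{L^p}\le2\tau_r^{\kappa\delta}[g]^\delta\|g\|_p^{2-\delta}.$$

Summing over $r$ proves (2.6). ∎

**Proof of Lemma 2.2.** By the definition of $h^m$,

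$$|h^m(z)-h^m(z')|\le\max\{|h(z)-h(z')|,\,|z-z'|\},\qquad|h-h^m|\le|h|\mathbf 1_{\{|h|+|z|>m\}}.$$

The first inequality gives $[h-h^m]\le C$. The second, with the inequalities of Hölder and Markov, gives $\|h-h^m\|_p\le M(3M/m)^{1/p-1/\nu}$. By Lemma 2.1, $\|T_n(h-h^m)\|_{L^2}\le Cm^{-\beta}$.

The function $h^m$ is bounded by $m$. It is $\Lambda_m$-Lipschitz on $\{|z|\le m\}$ and zero on $\{|z|\ge m\}$, hence $\Lambda_m$-Lipschitz everywhere. The functions $\lambda_a\otimes\lambda_b$ form a partition of unity, with at most $4^d$ of them nonzero at any point. Each is $\varepsilon^{-1}$-Lipschitz and supported within distance $2d\varepsilon$ of $(a,b)$. Thus

$$\sup|h^m-h^{m,\varepsilon}|\le2d\Lambda_m\varepsilon,\qquad\operatorname{Lip}(h^m-h^{m,\varepsilon})\le\Lambda_m+2\cdot4^dm/\varepsilon.$$

By Lemma 2.1, $\mathbb ET_n(h^m-h^{m,\varepsilon})^2\le C_m^2\varepsilon^{2-2\delta}$. ∎

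**Proof of Lemma 2.3.** (i) Fix a bounded Lipschitz function $u$. Put

$$\xi_j=u(X_{n,j})-\mathbb Eu(X_{n,1}),\qquad G_n(u)=\frac1{\sqrt n}\sum_{j\le n}\xi_j,\qquad\chi_k=\exp\Big(\frac{\mathrm i}{\sqrt n}\sum_{j\le k}\xi_j\Big),$$

with $\chi_0=1$. Let $\gamma_r=\operatorname{cov}(u(X_1),u(X_{1+r}))$ and $\sigma^2=\gamma_0+2\sum_{r\ge1}\gamma_r=\mathbb EG(u)^2$. Taylor's formula, telescoping of $\chi_{k-1}-1$, and $\mathbb E\xi_k=0$ give

$$n\,\mathbb E(\chi_k-\chi_{k-1})=-\tfrac12\mathbb E\xi_k^2\chi_{k-1}+\sum_{r=1}^{k-1}\mathrm i\sqrt n\,\mathbb E\xi_k(\chi_{k-r}-\chi_{k-r-1})+O(n^{-1/2}).$$

By (2.2), the $r$th summand is $O(\bar\tau_r)$, uniformly in $k$ and $n$. It also equals $-\mathbb E\xi_k\xi_{k-r}\chi_{k-r-1}+O(n^{-1/2})$.

For $0\le r<s<k$, both $\chi_{k-r-1}$ and $\chi_{k-1}$ are within $O(s/\sqrt n)$ of $\chi_{k-s}$. Applying (2.2) with $W=\chi_{k-s}$, we obtain

$$\mathbb E\xi_k\xi_{k-r}\chi_{k-r-1}=\mathbb E(\xi_1\xi_{1+r})\,\mathbb E\chi_{k-1}+O(\bar\tau_{s-r}+s/\sqrt n).$$

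Here $\mathbb E\xi_1\xi_{1+r}\to\gamma_r$. Let $k\to\infty$ with $n\ge k$, then let $s\to\infty$, and use dominated convergence in $r$. This shows that

$$\mathbb E\chi_k=\Big(1-\frac{\sigma^2}{2n}\Big)\mathbb E\chi_{k-1}+\frac{R_{n,k}}n,$$

where the $R_{n,k}$ are bounded and $\sup_{n\ge k}|R_{n,k}|\to0$ as $k\to\infty$. Iteration gives

$$\mathbb E e^{\mathrm iG_n(u)}=\Big(1-\frac{\sigma^2}{2n}\Big)^n+O\Big(\frac1n\sum_{k\le n}|R_{n,k}|\Big)\to e^{-\sigma^2/2}.$$

Since $G_n$ is linear in $u$, its finite-dimensional distributions converge to those of $G$. In particular,

$$\frac1n\sum_{i\le n}u(X_{n,i})\to\mathbb Eu(X_1)\quad\text{in probability}. \tag{4.3}$$

Now (i) follows from the identity

$$T_n(u\otimes v)=G_n(u)G_n(v)-\frac1n\sum_{i\le n}\big(u(X_{n,i})-\mathbb Eu(X_{n,1})\big)\big(v(X_{n,i})-\mathbb Ev(X_{n,1})\big)$$

and from (4.3), applied to $u$, $v$ and $uv$.

(ii) The variables $|q_n(X_{n,1})|$ converge in distribution to $|q(X_1)|$, and their means converge to its mean. They are therefore uniformly integrable. Hence $\mathbb E|(q_n-u)(X_{n,1})|\to\mathbb E|(q-u)(X_1)|$ for every bounded Lipschitz $u$. Such functions are dense in $L^1(P)$, so the limit can be made arbitrarily small. The assertion now follows from (4.3) and Markov's inequality. ∎

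**Proof of Lemma 3.1.** The variable $Z$ is an $L^2$-limit of variables $Z(g_l)$ with $g_l$ elementary. Apply the Gram–Schmidt procedure to the countably many $G(u)$ involved, obtaining independent standard normal variables $\zeta_i'$. Each $Z(g_l)-\mathbb EZ(g_l)$ is then a finite sum $\sum_{i,j}b_{ij}(\zeta'_i\zeta'_j-\mathbf 1_{\{i=j\}})$ with $b$ symmetric.

Such a sum has variance $2\sum_{i,j}b_{ij}^2$, so the matrices converge in Hilbert–Schmidt norm. Diagonalizing their limit gives the stated representation. If $\operatorname{var}(Z)>0$, some $\mu_k$ is nonzero. The law of $Z$ then has the atomless law of $\mu_k\zeta_k^2$ as a convolution factor, and so has no atoms. ∎
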